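# Sample Complexity of Automated Mechanism Design Without an Auction Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based automated mechanism design fixes a parametric class of auctions, such as the affine maximizers, and returns the member that performs best on the data. Its guarantees say nothing about the revenue available outside the class. Known ways of competing with *all* deterministic strategy-proof auctions either assume structure in each bidder's value distribution or use a number of samples doubly exponential in the number of items.

We show that independence across bidders is enough. For $n$ independent bidders with arbitrary bounded valuations over $m$ items, $\widetilde O(n2^m/\epsilon^2)$ samples suffice to come within $\epsilon$ of the revenue of the optimal deterministic strategy-proof auction. This bound is nearly linear in the length of one bid profile, and it is tight up to polylogarithmic factors. For unit-demand bidders with arbitrarily correlated item values, it becomes $\widetilde O(nm/\epsilon^2)$.

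The learned auction is randomized, always feasible, and always individually rational. Each bidder receives her favorite bundle from a price menu whose distribution she cannot influence, except that with probability at most $\epsilon$ the sale is cancelled. We show that some such exception is necessary. The analysis does not use uniform convergence over auctions. It runs one online learner on each line of the grid formed by the samples.

## 1 Introduction

In a combinatorial auction, $n$ bidders have values for the bundles of $m$ items. The revenue-maximizing auction is not understood even in very small markets, and the seller rarely knows the distribution of the bidders' valuations. *Automated mechanism design* addresses the first difficulty by computing the auction [Conitzer and Sandholm, 2002], and the second by computing it from samples [Likhodedov and Sandholm, 2004].

Balcan, Sandholm, and Vitercik [2016] gave the first sample complexity bounds for the standard hierarchy of deterministic combinatorial auctions. Its largest class, the affine maximizer auctions (AMAs), has about $(n+1)^m$ parameters. They showed that $n^{\Theta(m)}$ samples are necessary and sufficient for uniform convergence over it.

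The hierarchy stands in for the real target, which is the optimal deterministic strategy-proof auction. AMAs can fall short of that target even with one item, since Myerson's virtual values need not be affine. This leaves the following question.

> How many samples does a seller need in order to earn as much as the *optimal* deterministic strategy-proof combinatorial auction?

We answer it in the independent private values model, with no assumption on how a bidder's values for different bundles are related. Up to logarithmic factors, the answer is $n2^m/\epsilon^2$. For large $n$, this is far smaller than the number of parameters of one AMA.

### 1.1 Beyond the Hierarchy of Deterministic Combinatorial Auctions

A deterministic strategy-proof auction shows each bidder a *menu* of bundle prices, determined by the other bids, and gives her a favorite bundle from it [Hammond, 1979]. A menu has only $2^m$ parameters. The map from opponents' bids to menus, however, is constrained only by the requirement that the bidders' choices be disjoint.

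This creates two obstacles. First, the map can memorize a sample, so uniform convergence fails. Second, a fresh profile typically consists of bids that have never been seen. The seller must then produce $n$ compatible menus, each without using the bid of its recipient.

We overcome both by working in a larger class. In a *random-menu auction*, the $n$ menus are drawn jointly. Their joint distribution may depend on all the bids, but the marginal distribution of bidder $i$'s menu may not depend on her own bid. Each bidder is assigned a favorite bundle from her menu. If the bundles overlap, we say that the auction *overbooks*, and the sale is cancelled. A bidder can gain from lying only to the extent that the auction overbooks when she tells the truth.

### 1.2 Summary of Results and Techniques

Let $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_n$ be the distribution of the valuations. We measure money in units of a known upper bound on welfare. Let $\mathrm{OPT}(\mathcal D)$ be the supremum of expected revenue over all deterministic strategy-proof auctions. For an auction $A$, let $\mathrm{reg}_A(v)$ be the largest gain in expected utility that any bidder can obtain by misreporting at the profile $v$.

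**Definition 1 (Sample complexity of revenue maximization).** $N(\epsilon,\eta,\delta)$ is the least number of sampled profiles from which some algorithm, for every product distribution $\mathcal D$, finds with probability at least $1-\delta$ an auction $A$ with
$$\mathbb E_{v\sim\mathcal D}[\mathrm{rev}_A(v)]\ge \mathrm{OPT}(\mathcal D)-\epsilon\qquad\text{and}\qquad \mathbb E_{v\sim\mathcal D}[\mathrm{reg}_A(v)]\le\eta .$$

Our main result is the following.

**Theorem 1.** *For $0<\eta\le\epsilon<1$ and $\delta\in(0,1)$,*
$$N(\epsilon,\eta,\delta)=O\left(\frac{n}{\epsilon\eta}\left(2^m\Big(m+\log\frac n\eta\Big)+\log\frac1\delta\right)\right).$$
*The learned auction is a random-menu auction that overbooks with probability at most $\eta$.*

Suppose the seller can honor an overbooked sale at a cost of at most $C$, for example by buying extra copies. Then the same auction, run without cancellation, is exactly strategy-proof and has expected profit at least $\mathrm{OPT}(\mathcal D)-\epsilon-C\eta$.

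Theorem 1 follows from a general bound, Theorem 4, which depends only on the size of one menu. The rule that selects the menu may be arbitrarily complex. Smaller menus therefore give polynomial sample complexity.

**Corollary 1.** *The guarantee of Theorem 1 holds with the following numbers of samples.*

1. *$\widetilde O(nm/(\epsilon\eta))$ for unit-demand bidders whose item values are arbitrarily correlated.*
2. *$\widetilde O(n\ell bm/(\epsilon\eta))$ for additive bidders, when the benchmark is the best randomized strategy-proof auction whose menus each have at most $\ell$ lotteries with $b$-bit item probabilities.*

The incentive guarantee can also be made to hold for every valuation of a bidder.

**Corollary 2.** *With $\mathrm{poly}(n,2^m,1/\epsilon,\log(1/\delta))$ samples, one can learn with probability $1-\delta$ an auction with revenue at least $\mathrm{OPT}(\mathcal D)-\epsilon$ that is $\epsilon$-Bayesian incentive compatible. For unit-demand bidders, $2^m$ can be replaced by $m$.*

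Two lower bounds show that Theorem 1 is sharp. They apply to all learning algorithms and all randomized outputs, even for monotone valuations.

**Theorem 2.** *For all $n,m\ge1$ and all $\epsilon$ below an absolute constant,*
$$N(\epsilon,\epsilon,1/4)=\Omega\left(\frac{n2^m}{\sqrt m\,\epsilon^2\log^2(1/\epsilon)}\right).$$

**Theorem 3.** *Let $n=2$, $m\ge2$, and $J^*=\lfloor\frac12\binom{m}{\lfloor m/2\rfloor}\rfloor$. For all $\eta\ge0$ below an absolute constant,*
$$N(10^{-5},\eta,1/4)=\Omega\big(\min\{1/\eta,\;2^{J^*}\}\big).$$

So the factor $1/\eta$ in Theorem 1 is necessary, and no singly exponential bound is possible at $\eta=0$.

**Techniques.** By independence, $N$ samples per bidder generate a grid of $N^n$ profiles, each distributed according to $\mathcal D$. Along a grid line in direction $i$, only bidder $i$'s valuation changes, so the optimal auction shows her one fixed menu. We run a separate multiplicative weights algorithm on each line, with menus as experts.

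At each grid point, $n$ of these algorithms meet, and each proposes a distribution over menus. A zero-sum game finds the best way to couple the proposals, and its dual solution supplies the feedback to all $n$ algorithms. The regret bounds then add up to a comparison with the optimal auction.

To run the auction, we pick a random grid point, replace the samples at that point by the actual bids, and recompute. An online algorithm commits to its distribution before seeing the current input. Hence no bidder affects the distribution of her own menu.

Our results are information-theoretic, and the algorithm takes exponential time.

### 1.3 Additional Related Research

Uniform convergence bounds for parametric classes of multi-item auctions appear in Balcan et al. [2016, 2018], Morgenstern and Roughgarden [2016], and Cai and Daskalakis [2017]. These give exactly strategy-proof auctions but compete with the best member of the class. The $\Omega(n^m)$ bound of Balcan et al. [2016] concerns uniform convergence and uses correlated bidders, so it does not conflict with Theorem 1.

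The closest results are those that learn near-optimal auctions with no class restriction.

- Gonczarowski and Weinberg [2018] obtain polynomial sample complexity when each bidder's item values are independent.
- Brustle, Cai, and Daskalakis [2020] extend this to graphical models, with bounds exponential in the in-degree or hyperedge size.

Both output approximately truthful auctions, as we do. Their benchmark includes lotteries and so is stronger than ours. For unrestricted valuations, however, their approach amounts to learning a distribution on doubly exponentially many types.

Dughmi, Han, and Nisan [2014] show that, with correlated items, competing with lotteries takes exponentially many samples even for one unit-demand bidder. They also observe that single-bidder menus with short descriptions can be learned. Theorem 4 is a multi-bidder counterpart of that observation, in which the auction itself need not have a short description. A separate line of work uses few samples to approximate welfare [e.g., Dütting et al., 2024].

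Expected regret is the incentive measure of Dütting et al. [2019], and truthfulness with high probability goes back to Archer et al. [2003]. Wang, Jiang, and Parkes [2024] train neural networks that map opponents' bids to menus, and they identify compatibility of the menus as the main difficulty. Corollary 1(2) competes with such auctions regardless of network size.

Several of our tools are standard:

- the double-sample argument [Vapnik and Chervonenkis, 1971];
- multiplicative weights [Freund and Schapire, 1997], used in auction design by Bhalgat et al. [2013];
- online-to-batch conversion [Cesa-Bianchi et al., 2004];
- concentration for products of empirical distributions [Babichenko et al., 2017], of which Lemma 3 is an adaptive version.

The marginal condition that defines random-menu auctions is a form of the no-signaling condition for nonlocal games [Popescu and Rohrlich, 1994].

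## 2 Preliminaries

### 2.1 Mechanism design background

**Notation.** Each bidder receives an *option* from a finite set $O$ with $|O|\ge2$, which contains a null option $0$. The feasible allocations form a nonempty set $\mathcal F\subseteq O^n$ that is closed under replacing any entry by $0$. In a combinatorial auction, $O$ is the set of bundles and $\mathcal F$ is the set of tuples of disjoint bundles.

Valuations lie in a known set $V$ of functions $x:O\to[0,1]$ with $x(0)=0$, and utilities are quasilinear. We assume that for $v\sim\mathcal D$, almost surely
$$\sum_i v_i(o_i)\le1\quad\text{for all }(o_1,\dots,o_n)\in\mathcal F.\tag{1}$$

An *auction* is a measurable, possibly randomized, map from $V^n$ to feasible allocations and nonnegative payments. We require individual rationality: a truthful bidder has nonnegative expected utility at every profile. We write $\mathrm{rev}_A(v)$ for the expected total payment at $v$. An auction is *strategy-proof* if $\mathrm{reg}_A(v)=0$ for all $v$. We write $a_+=\max\{a,0\}$.

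**Menus.** Fix $\ell$ with $1\le\ell<|O|$. A *menu* $p$ lists at most $\ell$ non-null options, with prices $p(o)\in[0,1]$. The null option is always available at price $p(0)=0$. The empty menu is denoted $\bot$. The *demand set* $\mathrm{Dem}(x,p)$ is the set of available options that maximize $x(o)-p(o)$.

Let $\mathrm{OPT}_\ell(\mathcal D)$ be the supremum of expected revenue over deterministic strategy-proof auctions in which, for each $i$ and $v_{-i}$, bidder $i$ can obtain at most $\ell$ non-null options. For $\ell=|O|-1$, this is $\mathrm{OPT}(\mathcal D)$.

In such an auction, two bids that win the same option against $v_{-i}$ must pay the same amount. Bidder $i$ therefore faces a menu determined by $v_{-i}$ and receives an option in her demand set. Ties may be broken in any way.

**Definition 2 (Random-menu auction).** A *random-menu auction* specifies, for each $v\in V^n$, a joint distribution of pairs $(p_i,o_i)_{i\in[n]}$ with two properties:

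- $o_i\in\mathrm{Dem}(v_i,p_i)$ for every $i$;
- for fixed $v_{-i}$, the distribution of $p_i$ does not depend on $v_i$.

If $(o_1,\dots,o_n)\in\mathcal F$, each bidder $i$ receives $o_i$ and pays $p_i(o_i)$. Otherwise the auction overbooks, and nobody receives or pays anything. We write $\mathrm{over}_A(v)$ for the probability of overbooking at $v$.

A fixed mixture of random-menu auctions is again a random-menu auction.

**Lemma 1.** *A random-menu auction $A$ is feasible and individually rational for every outcome of its coins, and $\mathrm{reg}_A(v)\le\mathrm{over}_A(v)$ for all $v$.*

*Proof.* The first two properties hold by definition. Let $u(p)=\max_o(v_i(o)-p(o))\in[0,1]$. Whatever bidder $i$ reports, her utility is at most $u(p_i)$, and $\mathbb E[u(p_i)]$ does not depend on her report. If she is truthful, her utility equals $u(p_i)$ unless the auction overbooks. Her expected utility is then at least $\mathbb E[u(p_i)]-\mathrm{over}_A(v)$. ∎

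### 2.2 Computational learning theory background

We use the standard fact that $M$ affine functions on $\mathbb R^\ell$ realize at most $\sum_{j\le\ell}2^j\binom Mj\le(2M+1)^\ell$ sign vectors in $\{-,0,+\}^M$. We also use $e^a\le1+a+a^2$ for $|a|\le1$.

**Lemma 2 (Multiplicative weights).** *Let $\mathcal P$ be finite, let $\gamma\in(0,1]$, and let $g^1,\dots,g^N\in[-1,1]^{\mathcal P}$. Define distributions $q^t(p)\propto\exp(\gamma\sum_{t'<t}g^{t'}(p))$. Then for every $p\in\mathcal P$,*
$$\sum_{t=1}^N\Big(\langle g^t,q^t\rangle+\gamma\langle|g^t|,q^t\rangle-g^t(p)\Big)\ge-\frac{\ln|\mathcal P|}{\gamma}.$$

*Proof.* Step $t$ multiplies the total weight by $\langle e^{\gamma g^t},q^t\rangle\le\exp(\gamma\langle g^t,q^t\rangle+\gamma^2\langle|g^t|,q^t\rangle)$. The total weight starts at $|\mathcal P|$ and ends at no less than $\exp(\gamma\sum_tg^t(p))$. Take logarithms. ∎

Let $z_i^t\sim\mathcal D_i$ be independent, for $i\in[n]$ and $t\in[N]$. For a grid point $k\in[N]^n$, write
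$$v^k=(z_1^{k_1},\dots,z_n^{k_n}),\qquad Z_{<k}=(z_i^t:\ i\in[n],\ t<k_i).$$
The profile $v^k$ has distribution $\mathcal D$ and is independent of $Z_{<k}$. We write $\mathrm{avg}_k$ for the average over $[N]^n$.

**Lemma 3 (Concentration on the grid).** *For each $k$, let $\psi_k$ be a $[0,1]$-valued function of a profile, determined by $Z_{<k}$. Put $\widehat\Psi=\mathrm{avg}_k\,\psi_k(v^k)$ and $\Psi=\mathrm{avg}_k\,\mathbb E_{v\sim\mathcal D}[\psi_k(v)]$. For any $s\in[-1,1]$ and $\kappa>0$, with probability at least $1-e^{-\kappa}$,*
$$s(\widehat\Psi-\Psi)\le s^2\Psi+\frac{n\kappa}{N}.$$

*Proof.* Let $\mu_k=\mathbb E_v[\psi_k(v)]$ and $X_k=s\psi_k(v^k)-(s+s^2)\mu_k$. We have $\mathbb E[e^{s\psi_k(v^k)}\mid Z_{<k}]\le1+(s+s^2)\mu_k$, so $\mathbb E[e^{X_k}\mid Z_{<k}]\le1$.

Partition the grid into maximal diagonals $\{k,k+\mathbf 1,k+2\cdot\mathbf 1,\dots\}$. Each starts at a point with some coordinate equal to $1$, so there are $T\le nN^{n-1}$ diagonals.

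Along a diagonal $c$, all terms that precede $X_k$ are determined by $Z_{<k}$. Hence $\mathbb E\exp(\sum_{k\in c}X_k)\le1$. By convexity of the exponential, $\mathbb E\exp(\frac1T\sum_{k\in[N]^n}X_k)\le1$. Markov's inequality gives $\sum_kX_k\le T\kappa$ with probability at least $1-e^{-\kappa}$. Divide by $N^n$. ∎

## 3 The Sample Complexity of Unrestricted Revenue Maximization

This section proves the following general bound.

**Theorem 4.** *Let $0<\eta\le\epsilon<1$ and $\delta\in(0,1)$. There is an algorithm that uses*
$$O\left(\frac{n}{\epsilon\eta}\left(\ell\log\frac{n|O|}{\eta}+\log\frac1\delta\right)\right)$$
*samples from a product distribution $\mathcal D$ and, with probability at least $1-\delta$, outputs a random-menu auction $A$ with*
$$\mathbb E[\mathrm{rev}_A(v)]\ge\mathrm{OPT}_\ell(\mathcal D)-\epsilon\qquad\text{and}\qquad\mathbb E[\mathrm{over}_A(v)]\le\eta.$$

The algorithm draws $2N$ profiles. The first half, $(x_i^t)$, is used to choose a finite set of menus for each bidder. The second half, $(z_i^t)$, forms the grid. Throughout the section,
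$$\gamma=\frac\epsilon{10},\qquad d=\ell\ln(5N|O|^3),\qquad\kappa=\ln\frac{6nN}{\delta},\qquad\Delta=\frac{10n(d+\kappa)}{\gamma N}.$$

### 3.1 A Finite Set of Menus

Rounding prices can change a bidder's choice and make it collide with another bidder's. We therefore discretize the menus in a way that preserves choices.

Fix a bidder $i$. For a menu $p$, let $\bar p$ list the same options, with the coordinatewise largest prices in $[0,1]$ such that
$$\mathrm{Dem}(x_i^t,p)\subseteq\mathrm{Dem}(x_i^t,\bar p)\quad\text{for all }t\in[N].$$
These conditions are inequalities of the form $\bar p(o)-\bar p(o')\le x_i^t(o)-x_i^t(o')$. Their solution set is compact, contains $p$, and is closed under coordinatewise maximum. Thus $\bar p$ exists and $\bar p\ge p$.

Let $\mathcal P_i$ be the set of all menus $\bar p$. It contains $\bot$. Call a valuation $z$ *exceptional for $p$* if $\mathrm{Dem}(z,p)\not\subseteq\mathrm{Dem}(z,\bar p)$.

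**Lemma 4.** *We have $|\mathcal P_i|\le e^d$. With probability at least $1-e^{-\kappa}$, for every menu $p$, at most $3d+2\kappa$ of the samples $z_i^1,\dots,z_i^N$ are exceptional for $p$.*

*Proof.* The *pattern* of a menu on a sequence of valuations consists of its list of options and its demand sets. There are at most $|O|^\ell$ lists. Given the list, the demand sets of $2N$ valuations are determined by the signs of at most $N\ell(\ell+1)$ affine functions of the prices. So there are at most $|O|^\ell(5N\ell^2)^\ell\le e^d$ patterns on $2N$ valuations. The menu $\bar p$ depends only on the pattern of $p$ on the first half, so $|\mathcal P_i|\le e^d$.

Now swap each pair $(x_i^t,z_i^t)$ independently with probability $1/2$. This leaves the distribution of the sample unchanged. Condition on the $2N$ valuations before the swaps.

If the claim fails, there are two patterns on these valuations, those of $p$ and $\bar p$, with the following property. The inclusion of demand sets fails at more than $3d+2\kappa$ points, and all of these points land in the second half. For a fixed pair of patterns, this has probability at most $2^{-3d-2\kappa}$. A union bound gives $e^{2d}2^{-3d-2\kappa}\le e^{-\kappa}$. ∎

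### 3.2 Coupling the Menus at One Profile

Fix a profile $v$ and distributions $q_i$ on $\mathcal P_i$. Let $\Omega(v)$ be the set of tuples $\omega=(p_i,o_i)_{i\in[n]}$ with
$$p_i\in\mathcal P_i,\qquad o_i\in\mathrm{Dem}(v_i,p_i),\qquad(o_1,\dots,o_n)\in\mathcal F.$$
This set is finite, nonempty, and closed under replacing any pair by $(\bot,0)$. Let $\mathrm{pay}(\omega)=\sum_ip_i(o_i)$, which is at most $1$ when $v$ satisfies (1).

For a distribution $y$ on $\Omega(v)$, let $\mathrm{pay}(y)$ be the expected payment and let $y_i$ be the marginal distribution of $p_i$. We measure the disagreement between $y$ and $q$ by
$$\mathrm{err}(y)=\sum_{i,p}\big(|y_i(p)-q_i(p)|-\gamma q_i(p)\big)_+=\mathrm{err}^+(y)+\mathrm{err}^-(y),$$
where
$$\mathrm{err}^+(y)=\sum_{i,p}\big(y_i(p)-(1+\gamma)q_i(p)\big)_+,\qquad\mathrm{err}^-(y)=\sum_{i,p}\big((1-\gamma)q_i(p)-y_i(p)\big)_+.$$
Relative errors up to $\gamma$ are not counted. The next lemma shows that they cause no overbooking.

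**Lemma 5.** *Given $y$ and $q$, one can draw pairs $(p_i,o_i)_{i\in[n]}$ with $o_i\in\mathrm{Dem}(v_i,p_i)$ such that:*

1. *$p_i$ has distribution exactly $(1-\gamma)q_i+\gamma\mathbf 1_\bot$;*
2. *the probability of overbooking is at most $\mathrm{err}(y)$;*
3. *if $v$ satisfies (1), the expected revenue after cancellation is at least $(1-2\gamma)\mathrm{pay}(y)-\mathrm{err}(y)$.*

*Proof.* Let $f_i(p)=((1-\gamma)q_i(p)-y_i(p))_+$. Draw $\omega\sim y$. If bidder $i$ holds menu $p$ in $\omega$, she *keeps* her pair with probability $\min\{1,(1-\gamma)q_i(p)/y_i(p)\}$.

She thus holds and keeps $p$ with probability $(1-\gamma)q_i(p)-f_i(p)$. She fails to keep her pair with probability $\gamma+\sum_pf_i(p)$. In that case one of the following happens:

- with conditional probability proportional to $\gamma$, she is *dismissed* and gets $(\bot,0)$;
- with conditional probability proportional to $f_i(p)$, she is *reassigned* to menu $p$ and gets the first option of $\mathrm{Dem}(v_i,p)$ in a fixed order.

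This proves the first claim.

If nobody is reassigned, the options are feasible. Somebody is reassigned with probability at most $\sum_{i,p}f_i(p)=\mathrm{err}^-(y)$. This proves the second claim.

For the third, $(1-2\gamma)(1+\gamma)\le1-\gamma$ implies
$$\big(y_i(p)-(1-\gamma)q_i(p)\big)_+\le2\gamma\,y_i(p)+\big(y_i(p)-(1+\gamma)q_i(p)\big)_+ .$$
So, given $\omega$, a bidder who holds $p$ fails to keep her pair with probability at most
$$2\gamma+\frac{(y_i(p)-(1+\gamma)q_i(p))_+}{y_i(p)}.$$
Each price is at most $1$, so the kept pairs have expected total price at least $(1-2\gamma)\mathrm{pay}(y)-\mathrm{err}^+(y)$. Their total price never exceeds $1$, so cancellation removes at most $\mathrm{err}^-(y)$ more. ∎

We choose $y$ by solving a zero-sum game with a parameter $\rho\in[0,1]$. The maximizer picks a distribution $y$ on $\Omega(v)$. The minimizer picks $g_i\in[-1,1]^{\mathcal P_i}$ for each $i$. The payoff is
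$$\Phi(y,g)=\rho\,\mathrm{pay}(y)+\sum_i\Big(\langle g_i,q_i-y_i\rangle+\gamma\langle|g_i|,q_i\rangle\Big).$$
It is continuous, affine in $y$, and convex in $g$, so a saddle point exists. We take the saddle point of least Euclidean norm.

Minimizing over each coordinate of $g$ shows that $\min_g\Phi(y,g)=\rho\,\mathrm{pay}(y)-\mathrm{err}(y)$. At the saddle point $(y,g)$, the strategy $y$ does at least as well against $g$ as any pure strategy. Therefore, for every $\omega=(p_i,o_i)_i\in\Omega(v)$,
$$\rho\,\mathrm{pay}(y)-\mathrm{err}(y)\ \ge\ \rho\,\mathrm{pay}(\omega)+\sum_i\Big(\langle g_i,q_i\rangle+\gamma\langle|g_i|,q_i\rangle-g_i(p_i)\Big).\tag{2}$$
The terms of the last sum are exactly those controlled by Lemma 2.

### 3.3 Sweeping the Grid

Fix $\rho$, and visit the points $k\in[N]^n$ in order of increasing coordinate sum. Write $(t,k_{-i})$ for $k$ with its $i$-th coordinate replaced by $t$. At $k$, do the following.

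1. For each $i$, define a distribution on $\mathcal P_i$ by
$$q_i^k(p)\propto\exp\Big(\gamma\sum_{t<k_i}g_i^{(t,k_{-i})}(p)\Big).$$
2. Let $(y^k,g^k)$ be the saddle point of the game for $v^k$ and $(q_1^k,\dots,q_n^k)$.

**The auction $A_{\rho,k}$.** Given bids $v$, substitute $v_i$ for $z_i^{k_i}$ for every $i$. Run the sweep on the box $[k_1]\times\dots\times[k_n]$, and apply Lemma 5 to the resulting $y^k$ and $q^k$.

Let $A_\rho$ be the auction that runs $A_{\rho,k}$ for a uniformly random $k$.

**Lemma 6.** *$A_{\rho,k}$ is a random-menu auction. Given the first half of the sample, it is determined by $Z_{<k}$.*

*Proof.* By induction on the coordinate sum, $(y^k,g^k)$ depends only on the samples $z_j^t$ with $t\le k_j$. The auction overwrites those with $t=k_j$, which proves the second claim.

The distribution $q_i^k$ is computed from points whose $i$-th coordinate is less than $k_i$. It therefore does not depend on $z_i^{k_i}$, which is the only place where bidder $i$'s bid is substituted. By Lemma 5(1), the distribution of her menu does not depend on her bid. ∎

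On the bids $v^k$, the auction $A_{\rho,k}$ reproduces the original sweep. The algorithm can therefore compute
$$\widehat R_\rho=\mathrm{avg}_k\,\mathrm{rev}_{A_{\rho,k}}(v^k),\qquad\widehat C_\rho=\mathrm{avg}_k\,\mathrm{over}_{A_{\rho,k}}(v^k).$$
For a distribution $\nu$ on $G=\{0,\frac1N,\dots,1\}$, a subscript $\nu$ denotes the average over $\rho\sim\nu$.

**The algorithm** chooses $\nu$ to maximize $\widehat R_\nu$ subject to $\widehat C_\nu\le2\Delta$, and outputs the mixture $A_\nu$. If no $\nu$ satisfies the constraint, it chooses one arbitrarily.

Fix an auction $A^*$ in the class that defines $\mathrm{OPT}_\ell$, and let $R^*=\mathrm{avg}_k\,\mathrm{rev}_{A^*}(v^k)$.

**Lemma 7.** *Suppose that the event of Lemma 4 holds for every bidder and that every $v^k$ satisfies (1). Then some $\nu$ has $\widehat C_\nu\le2\Delta$ and $\widehat R_\nu\ge R^*-2\gamma-3\Delta$.*

*Proof.* For the sweep with parameter $\rho$, let $\mathrm{Pay}_\rho=\mathrm{avg}_k\,\mathrm{pay}(y^k)$ and $\mathrm{Err}_\rho=\mathrm{avg}_k\,\mathrm{err}(y^k)$. We first show that
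$$\mathrm{Err}_\rho\le\Delta+\rho\,(\mathrm{Pay}_\rho-R^*).\tag{3}$$

Let $p_i^k$ and $o_i^k$ be the menu and option of bidder $i$ in $A^*$ at $v^k$. The menu $p_i^k$ does not depend on $k_i$.

Define $\omega^k$ by giving bidder $i$ the pair $(\bot,0)$ if $z_i^{k_i}$ is exceptional for $p_i^k$, and the pair $(\bar p_i^k,o_i^k)$ otherwise. Then $\omega^k\in\Omega(v^k)$. Let $b_k$ be the number of exceptional bidders at $k$. Since $\bar p\ge p$, we have $\mathrm{pay}(\omega^k)\ge\mathrm{rev}_{A^*}(v^k)-b_k$.

Apply (2) to $\omega^k$, using $g_i^k(\bot)\le g_i^k(\bar p_i^k)+2$ for the exceptional bidders:
$$\rho\,\mathrm{pay}(y^k)-\mathrm{err}(y^k)\ge\rho\,\mathrm{rev}_{A^*}(v^k)-3b_k+\sum_i\Big(\langle g_i^k,q_i^k\rangle+\gamma\langle|g_i^k|,q_i^k\rangle-g_i^k(\bar p_i^k)\Big).$$

Consider a line in direction $i$. On it, $\bar p_i^k$ is constant, so by Lemma 2 the $i$-th summand has average at least $-d/(\gamma N)$. By Lemma 4, bidder $i$ is exceptional at no more than $3d+2\kappa$ points of the line. Averaging over the grid gives
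$$\rho\,\mathrm{Pay}_\rho-\mathrm{Err}_\rho\ge\rho R^*-\frac{n(9d+6\kappa)}{N}-\frac{nd}{\gamma N}\ge\rho R^*-\Delta,$$
which is (3).

Next we find $\nu$ with $\mathrm{Pay}_\nu\ge R^*-\Delta$ and $\mathrm{Err}_\nu\le2\Delta$.

- If $\mathrm{Pay}_0\ge R^*$, take $\rho=0$. Then (3) gives $\mathrm{Err}_0\le\Delta$.
- If $\mathrm{Pay}_1<R^*$, take $\rho=1$. Then (3) gives both $\mathrm{Err}_1\le\Delta$ and $\mathrm{Pay}_1\ge R^*-\Delta$.
- Otherwise there are adjacent $\rho<\rho'$ in $G$ with $\mathrm{Pay}_\rho<R^*\le\mathrm{Pay}_{\rho'}$. Mix them so that $\mathrm{Pay}_\nu=R^*$. Averaging (3) gives
$$\mathrm{Err}_\nu\le\Delta+(\rho'-\rho)\,\nu(\rho')\,(\mathrm{Pay}_{\rho'}-R^*)\le\Delta+\tfrac1N\le2\Delta.$$

Finally, Lemma 5 gives $\widehat C_\nu\le\mathrm{Err}_\nu$ and $\widehat R_\nu\ge\mathrm{Pay}_\nu-2\gamma-\mathrm{Err}_\nu$. ∎

### 3.4 Upper Bounds on Sample Complexity

*Proof of Theorem 4.* Choose $A^*$ with expected revenue at least $\mathrm{OPT}_\ell(\mathcal D)-\epsilon/5$. Let $R_\rho$ and $C_\rho$ be the expected revenue and overbooking probability of $A_\rho$ under $\mathcal D$. By (1), all revenues lie in $[0,1]$ almost surely.

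Condition on the first half of the sample. By Lemma 6, we may apply Lemma 3 in three ways:

- to $\mathrm{rev}_{A_{\rho,k}}$ with $s=\gamma$, which gives $R_\rho\ge\widehat R_\rho-\gamma-\Delta/10$;
- to $\mathrm{over}_{A_{\rho,k}}$ with $s=-1/2$, which gives $C_\rho\le2\widehat C_\rho+4n\kappa/N\le2\widehat C_\rho+\Delta$;
- to $\mathrm{rev}_{A^*}$ with $s=-\gamma$, which gives $R^*\ge\mathbb E[\mathrm{rev}_{A^*}(v)]-\gamma-\Delta/10$.

Taking all $\rho\in G$ and adding the $n$ events of Lemma 4, we have $2N+3+n\le6nN$ events. They hold together with probability at least $1-\delta$. Also, every $v^k$ satisfies (1) almost surely.

The first two inequalities hold for all $\rho\in G$, so they hold for the chosen mixture $\nu$. With Lemma 7, we obtain
$$C_\nu\le5\Delta,\qquad R_\nu\ge\mathrm{OPT}_\ell(\mathcal D)-\frac\epsilon5-4\gamma-4\Delta .$$
Both guarantees follow once $\Delta\le\eta/10$, that is, once
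$$N\ge\frac{1000\,n}{\epsilon\eta}\Big(\ell\ln(5N|O|^3)+\ln\frac{6nN}\delta\Big).$$
This holds for some $N$ of the stated order. ∎

We can now derive the results stated in the introduction.

*Proof of Theorem 1.* Apply Theorem 4 with $|O|=2^m$ and $\ell=2^m-1$. Lemma 1 bounds the regret by the probability of overbooking. ∎

*Proof of Corollary 1.* For unit-demand bidders, take any deterministic strategy-proof auction and replace each winner's bundle by the item in it that she reports as best. Payments and truthful utilities are unchanged, and no misreport becomes more attractive. So we may let $O$ consist of the $m$ items and the null option, and apply Theorem 4 with $\ell=m$.

For additive bidders, let $O$ be the set of vectors in $[0,1]^m$ whose entries are multiples of $2^{-b}$. Value each vector by its expected value, and call a tuple feasible if its sum is at most $1$ in every coordinate. Apply Theorem 4 with $\log|O|=O(bm)$. Here individual rationality holds in expectation over the lottery received. ∎

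Corollary 2 is proved in Appendix A.

## 4 Lower Bounds on Sample Complexity

### 4.1 Lower Bound in Terms of the Numbers of Bidders and Items

We embed a separate pricing problem for each bidder and each of about $2^m/\sqrt m$ bundles. The proof combines Myerson's [1981] virtual values with Assouad's averaging argument.

*Proof of Theorem 2.* Let $\mathcal B$ be the family of bundles that consist of item 1 and $\lfloor(m-1)/2\rfloor$ other items. Its size is $K=\Omega(2^m/\sqrt m)$. Any two of its bundles intersect, and none contains another. Put $\epsilon'=\epsilon(\log_2(1/\epsilon)+4)$ and $\alpha=300\epsilon'$. For small $\epsilon$ we have $\alpha\le1/2$.

**The distributions.** Let $\sigma\in\{\pm1\}^{[n]\times\mathcal B}$. Bidder $i$ is *active* with probability $1/n$ and otherwise has the zero valuation. An active bidder draws $B\in\mathcal B$ uniformly and values exactly the supersets of $B$. Her value is $1$ with probability $h=(1+\sigma_{i,B}\alpha)/2$, and $1/2$ otherwise. At most one bidder can obtain positive value, so (1) holds.

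Define the virtual value $\varphi_i$ to be $0$ for an inactive bidder and $1$ at value $1$. At value $1/2$, define it to be
$$\frac{1-2h}{2(1-h)}=\frac{-\sigma_{i,B}\,\alpha}{1-\sigma_{i,B}\,\alpha}<1 .$$

**Revenue of an arbitrary auction.** Fix $i$, $B$, and $v_{-i}$. Let $x_L,x_H$ be the probabilities that bidder $i$ obtains a superset of $B$ at her low and high value. Let $t_L,t_H$ be her expected payments.

Individual rationality gives $t_L\le x_L/2$. The high type can imitate the low type, so $t_H\le x_H-x_L/2+\mathrm{reg}$, with the regret evaluated at her profile. Let $x_i$ denote bidder $i$'s winning probability at the realized profile, and let $W$ be the number of active bidders. Averaging gives
$$\mathbb E[\mathrm{rev}]\le\mathbb E\Big[\sum_i\varphi_ix_i\Big]+\mathbb E[W\cdot\mathrm{reg}].$$
Since $\mathrm{reg}\le1$, we have $W\cdot\mathrm{reg}\le a\cdot\mathrm{reg}+2^{W-a}$ for $a=\log_2(1/\epsilon)$. Moreover, $\mathbb E[2^W]\le e$. If $\mathbb E[\mathrm{reg}]\le\epsilon$, the last term is therefore at most $\epsilon(a+e)$.

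**The benchmark.** On the product of the supports, give her reported bundle to the bidder with the largest positive virtual value, breaking ties by index. Charge her $1/2$ if she would win that bundle with value $1/2$, and $1$ otherwise.

The other bundles of $\mathcal B$ are worthless to her, so this auction is strategy-proof. It meets the payment bounds above with equality.

Extend it to $V^n$ by showing $\bot$ to any bidder who has an opponent bidding outside that opponent's support. At each new profile, at most one bidder has a nonempty menu, so the extension is feasible. Hence $\mathrm{OPT}\ge\mathbb E[\max_i(\varphi_i)_+]$.

**Reduction to testing.** A successful output must satisfy
$$\mathbb E\Big[\max_i(\varphi_i)_+-\sum_i\varphi_ix_i\Big]\le\epsilon',$$
and the integrand is nonnegative.

Consider the profile where only $i$ is active, with bundle $B$ and value $1/2$. It has probability at least $1/(4enK)$. At this profile, let $e_{i,B}=x_i$ if $\sigma_{i,B}=1$, and $e_{i,B}=1-x_i$ otherwise. The integrand there is at least $\frac23\alpha\,e_{i,B}$.

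On success, the average of $e_{i,B}$ over $(i,B)$ is thus at most $6e\epsilon'/\alpha<1/12$. If the learner succeeds with probability $3/4$ for every $\sigma$, this average has expectation below $1/3$ for every $\sigma$.

By averaging, there are $\sigma,\sigma'$ that differ in a single coordinate $(i,B)$ and satisfy $\mathbb E_\sigma[e_{i,B}]+\mathbb E_{\sigma'}[e_{i,B}]<2/3$. The two distributions of the $N$ samples then have total variation distance above $1/3$. Their Kullback–Leibler divergence is
$$\frac{N}{nK}\,\alpha\ln\frac{1+\alpha}{1-\alpha}\le\frac{3N\alpha^2}{nK}.$$
Pinsker's inequality gives $N\ge2nK/(27\alpha^2)$. ∎

### 4.2 Lower Bound in Terms of the Regret

We construct many pairs of valuations whose most profitable menus are incompatible. In each pair, one valuation is common and the other is rare. A seller who knows the distribution gives up on the rare one. A learner cannot tell which one is rare until it has seen the pair.

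*Proof of Theorem 3.* We multiply all values by $12$, so the targets are revenue loss $12\cdot10^{-5}$ and expected regret $12\eta$. Let $\xi=1/37$ and $\beta=\xi^2/8$.

Choose the largest $J\le J^*$ for which $M=2^{J-1}$ satisfies $12\eta\le\beta/(400M)$. For small $\eta$ we have $J\ge1$ and $M=\Omega(\min\{1/\eta,2^{J^*}\})$. We show that $N\le M/80$ samples do not suffice.

**The valuations.** Choose distinct bundles $B_{j,c}$ of size $\lfloor m/2\rfloor$, for $j\in[J]$ and $c\in\{0,1\}$. The *$(j,c)$-share* of bidder 1 is $B_{j,c}$, and that of bidder 2 is its complement. There are two kinds of type.

- For $a\in\{0,1\}^J$ and $s\in\{1,3,6\}$, a bidder of type $(a,s)$ has value $s$ for any bundle that contains her $(j,a_j)$-share for some $j$, and value $0$ otherwise.
- A bidder of type $*$ has value $1$ for the grand bundle, and value $0$ otherwise.

Let $\bar a$ be the bitwise complement of $a$. Bidders with strings $a$ and $a'$ can both obtain positive value exactly when $a'\ne\bar a$.

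**The distributions.** Let $H$ contain one uniformly random string from each of the $M$ pairs $\{a,\bar a\}$. Let $\mu_H$ give mass $(1-\beta)/M$ to each string in $H$ and mass $\beta/M$ to each other string.

Each bidder has type $*$ with probability $\xi$. Otherwise she draws $a\sim\mu_H$ and, independently, $s=1,3,6$ with probabilities $\frac23,\frac16,\frac16$. Welfare is at most $12$.

**The benchmark.** Use the following menus.

- A bidder whose opponent bids $*$ is offered all her shares at price $6$.
- A bidder whose opponent bids $(a',s')$ with $a'\in H$ is offered her $(j,a'_j)$-shares at price $1$. If $s'<6$, she is also offered the grand bundle at price $1$.
- In every other case she is offered $\bot$.

These menus admit feasible demanded bundles. Two bidders with strings in $H$ take complementary shares and pay $1$ each. When $*$ meets $(a,s)$ with $a\in H$, the latter buys at price $6$ if $s=6$, and otherwise $*$ buys the grand bundle. Two bidders of type $*$ buy nothing. At all other profiles, at most one menu is nonempty.

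Put $B_0=2(1-\xi)^2+\frac{11}3\xi(1-\xi)\le2$. Then
$$\mathrm{OPT}\ge(1-\beta)^2B_0\ge B_0-\xi^2/2.\tag{4}$$

**Revenue of an arbitrary auction.** Fix a bidder, her string $a$, and the opposing bid. At scale $s$, let $x_s$ be her probability of obtaining positive value, $u_s$ her utility, and $r_s$ the regret at that profile. Then
$$u_1\ge0,\qquad u_3\ge2x_1-r_3,\qquad u_6\ge u_3+3x_3-r_6 .$$
Her payment is $sx_s-u_s$. Its expectation over $s$ is therefore at most
$$x_6+\frac{2r_3+r_6}{6}\le x_6+2\,\mathbb E_s[r_s].$$

Let $\tau_i(a)\in[0,1]$ be the expected payment of bidder $i$ when she bids $*$ and her opponent bids $(a,3)$. Type $*$ pays at most $1$ against $(a,1)$, and at most $1-x_6$ against $(a,6)$. So, apart from the regret term, the revenue when $*$ meets the string $a$ is at most
$$x_6+\frac23+\frac{\tau_i(a)}6+\frac{1-x_6}6\le\frac{11}6-\frac{1-\tau_i(a)}6 .$$
Two bidders of type $*$ pay at most $1$ in total.

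Let $L(a)=2-\tau_1(a)-\tau_2(a)\in[0,2]$. Summing over all cases and using $\xi(1-\xi)/6=6\xi^2$, we get
$$\mathbb E[\mathrm{rev}]\le B_0+\xi^2-6\xi^2\,\mathbb E_{a\sim\mu_H}[L(a)]+4\,\mathbb E[\mathrm{reg}].\tag{5}$$

**Incompatibility.** At the profile $w_a=((a,3),(\bar a,3))$, the two utilities sum to at most $3$. If bidder 1 bids $*$ there, she pays $\tau_1(\bar a)$. By individual rationality of type $*$, she receives the grand bundle with probability at least $\tau_1(\bar a)$. This deviation gives her utility at least $2\tau_1(\bar a)$. Likewise, bidder 2 can obtain $2\tau_2(a)$. Thus
$$\tau_1(\bar a)+\tau_2(a)\le\tfrac32+\mathrm{reg}(w_a).$$
Summing over the $2M$ strings gives $\sum_aL(a)\ge M-\sum_a\mathrm{reg}(w_a)$.

Each $w_a$ has probability $(\frac{1-\xi}6)^2\beta(1-\beta)/M^2\ge\beta/(40M^2)$. If the regret target is met, then $\sum_a\mathrm{reg}(w_a)\le M/10$, and so $\sum_aL(a)\ge0.9M$.

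**The learner.** The sample contains strings from at most $2N$ pairs. These pairs contribute at most $8N\le0.1M$ to $\sum_aL(a)$.

Given the sample and the learner's coins, $L$ is fixed, and the choices of $H$ in the unseen pairs are still uniform. By symmetry, with probability at least $1/2$, the strings in $H$ carry at least half of the unseen pairs' total $L$.

On that event, if the regret target is met, then $\mathbb E_{\mu_H}[L]\ge0.4(1-\beta)\ge1/3$. By (4) and (5),
$$\mathrm{OPT}-\mathbb E[\mathrm{rev}]\ge\frac{\xi^2}2-\frac\beta{100}>12\cdot10^{-5}.$$
Hence, for some $H$, the learner fails with probability at least $1/2$. ∎

## 5 Conclusion

For independent bidders, $\widetilde\Theta(n2^m/\epsilon^2)$ samples are necessary and sufficient to match the optimal deterministic combinatorial auction up to revenue loss $\epsilon$ and expected regret $\epsilon$. The statistical cost is governed by the size of one menu, however complicated the auction that chooses among menus.

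Two questions remain open. The first is whether $\mathrm{poly}(n,2^m,1/\epsilon)$ samples suffice when the output must itself be deterministic. The second is whether the sweep can be carried out efficiently for structured valuations.

## References

- Archer, A., Papadimitriou, C., Talwar, K., and Tardos, É. (2003). An approximate truthful mechanism for combinatorial auctions with single parameter agents. *SODA*.
- Babichenko, Y., Barman, S., and Peretz, R. (2017). Empirical distribution of equilibrium play and its testing application. *Mathematics of Operations Research*.
- Balcan, M.-F., Sandholm, T., and Vitercik, E. (2016). Sample complexity of automated mechanism design. arXiv:1606.04145.
- Balcan, M.-F., Sandholm, T., and Vitercik, E. (2018). A general theory of sample complexity for multi-item profit maximization. *EC*. Extended version: arXiv:1705.00243.
- Bhalgat, A., Gollapudi, S., and Munagala, K. (2013). Optimal auctions via the multiplicative weight method. *EC*.
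- Brustle, J., Cai, Y., and Daskalakis, C. (2020). Multi-item mechanisms without item-independence: Learnability via robustness. arXiv:1911.02146.
- Cai, Y. and Daskalakis, C. (2017). Learning multi-item auctions with (or without) samples. arXiv:1709.00228.
- Cesa-Bianchi, N., Conconi, A., and Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*.
- Conitzer, V. and Sandholm, T. (2002). Complexity of mechanism design. *UAI*.
- Dughmi, S., Han, L., and Nisan, N. (2014). Sampling and representation complexity of revenue maximization. arXiv:1402.4535.
- Dütting, P., Feng, Z., Narasimhan, H., Parkes, D., and Ravindranath, S. (2019). Optimal auctions through deep learning. *ICML*.
- Dütting, P., Kesselheim, T., Lucier, B., Reiffenhäuser, R., and Singla, S. (2024). Online combinatorial allocations and auctions with few samples. arXiv:2409.11091.
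- Freund, Y. and Schapire, R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*.
- Gonczarowski, Y. and Weinberg, S. M. (2018). The sample complexity of up-to-ε multi-dimensional revenue maximization. arXiv:1808.02458.
- Hammond, P. (1979). Straightforward individual incentive compatibility in large economies. *Review of Economic Studies*.
- Likhodedov, A. and Sandholm, T. (2004). Methods for boosting revenue in combinatorial auctions. *AAAI*.
- Morgenstern, J. and Roughgarden, T. (2016). Learning simple auctions. arXiv:1604.03171.
- Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research*.
- Popescu, S. and Rohrlich, D. (1994). Quantum nonlocality as an axiom. *Foundations of Physics*.
- Vapnik, V. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*.
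- Wang, T., Jiang, Y., and Parkes, D. (2024). GemNet: Menu-based, strategy-proof multi-bidder auctions through deep learning. arXiv:2406.07428.

## Appendix A: Proofs from Section 1

An auction is *$\epsilon$-Bayesian incentive compatible* if no bidder, whatever her valuation, can gain more than $\epsilon$ by misreporting, in expectation over truthful opponents.

*Proof of Corollary 2.* Let $\theta=\epsilon/2$. Apply Theorem 4 with $\eta=\theta^2/n$ and failure probability $\delta/2$, and call the output $A$. For $x\in V$, define
$$c_i(x)=\mathbb E_{v_{-i}}[\mathrm{over}_A(x,v_{-i})].$$

The auction sees bidder $i$'s bid only through the sets $\mathrm{Dem}(x,p)$ for $p\in\mathcal P_i$. These sets are determined by the signs of at most $e^d\ell^2$ affine functions of $x\in\mathbb R^O$. There are therefore $\exp(O(|O|d))$ distinguishable bids. By Hoeffding's inequality and a union bound, $O((|O|d+\log(n/\delta))/\theta^2)$ fresh samples estimate every $c_i(x)$ to within $\theta/2$, with probability at least $1-\delta/2$.

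*Flag* a bid if its estimate exceeds $\theta$. Modify $A$ so that, when it overbooks, the flagged bidder of lowest index, if there is one, still receives her option and pays its price. The auction remains feasible and individually rational, and its revenue does not decrease. As in Lemma 1, a bidder's gain from misreporting is at most the probability that she is denied her option when truthful.

An unflagged type is denied with probability at most $c_i(x)\le3\theta/2$. A flagged type is denied only if another bidder is flagged. Any flagged bid of bidder $j$ has $c_j>\theta/2$, and $\mathbb E[c_j(v_j)]\le\eta$. By Markov's inequality, some opponent is flagged with probability at most $2n\eta/\theta=2\theta$. In both cases the gain is at most $\epsilon$.

The sample bounds follow with $|O|=2^m$ for general valuations and $|O|=m+1$ for unit-demand valuations. ∎
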